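# The Exact Worst-Case Rate of Orthant-Wise Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

OWL-QN is a widely used method for training $L_1$-regularized models, but its convergence theorem gives no rate, its published proof has a gap, and the published remedies change the algorithm. We analyze the original iteration. Let the loss be convex and $L$-smooth in $n$ variables, and let the inverse Hessian approximations have eigenvalues at least $M$ and condition number at most $\kappa$. We prove that the error after $k$ iterations is

$$O\big((\kappa\min\{\kappa,n\}L+1/M)\,R^2/k\big),$$

where $R$ is the largest distance from a point of the initial level set to the solution set. We also prove a matching lower bound over this class of matrices, once $\kappa$ and $n$ exceed a constant. The analysis gives two further exact criteria. Convergence is guaranteed under nondecreasing condition number bounds $\kappa_k$ if and only if $\sum_k1/\kappa_k=\infty$. The sign constraint on the search direction can be dropped if and only if the backtracking factor exceeds $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$.

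## 1. Introduction

Sparse log-linear models are commonly fitted by minimizing

$$f(x)=\ell(x)+C\|x\|_1, \tag{1}$$

where $\ell$ is a smooth convex loss and $C>0$. The OWL-QN algorithm of Andrew and Gao (2007) does this at about the cost per iteration of L-BFGS, by taking a quasi-Newton step and projecting it onto an orthant where $f$ is smooth. Their main theorem asserts that $f(x^k)$ tends to the minimum of $f$. Their argument uses nothing about L-BFGS except uniform bounds on the eigenvalues of its matrices.

The difficulty in proving such a theorem is that a very small weight may be moving toward zero. The projection then cuts the step short, and the objective may hardly decrease even far from the solution. In this situation the inequality in Proposition 4 of Andrew and Gao points the wrong way. The proof is known to be flawed; see Gong and Ye (2015).

Several authors obtain convergence by adding a safeguard. For bound constraints, Bertsekas (1982) scales the variables that are near their bounds diagonally, and Wu and Xie (2025) adapt this idea to (1). Gong and Ye (2015), whose work is closest to ours, switch from OWL-QN to a proximal gradient step when a small weight is being pushed toward zero. Keskar et al. (2015) require each step to do as well as a bound derived from a proximal gradient step, and obtain a linear rate for strongly convex losses. These results do not say what the short steps cost when they are left in place. Byrd et al. (2013) use a related orthant-based Newton method without such a safeguard, and remark that the short steps have prevented a convergence proof.

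In this paper we determine that cost. For the class of matrices in the original analysis, the projection multiplies the usual factor $\kappa$ in the convergence rate by $\min\{\kappa,n\}$, up to constants. We also determine how fast $\kappa$ may grow, and when the sign constraint of OWL-QN is needed.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the sign function, and $t_\pm=\max\{\pm t,0\}$. The vector $\pi(x;y)$ is obtained from $x$ by zeroing each coordinate with $\sigma(x_i)\ne\sigma(y_i)$. The *pseudo-gradient* $\diamond f(x)$ is the subgradient of least norm:

$$\diamond_if(x)=\begin{cases}\nabla_i\ell(x)+C\sigma(x_i)&\text{if }x_i\ne0,\\ \sigma(\nabla_i\ell(x))\,(|\nabla_i\ell(x)|-C)_+&\text{if }x_i=0.\end{cases}$$

Unless stated otherwise, $\ell:\mathbb R^n\to\mathbb R$ is convex and bounded below, and $\nabla\ell$ is $L$-Lipschitz. Then $\aleph=\{x:f(x)\le f(x^0)\}$ is compact and the set $X^*$ of minimizers is nonempty. We put

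$$R=\max_{x\in\aleph}\operatorname{dist}(x,X^*),\qquad e_k=f(x^k)-\min f,\qquad \delta_k=e_k-e_{k+1},$$

as well as $s^k=x^{k+1}-x^k$ and $y^k=\nabla\ell(x^{k+1})-\nabla\ell(x^k)$.

## 2. Orthant-Wise Steps and OWL-QN

Fix $\beta,\gamma\in(0,1)$. Given $x^k$ and a positive definite matrix $H_k$, OWL-QN proceeds as follows.

**Algorithm 1** (one iteration of OWL-QN)

1. Set $v^k=-\diamond f(x^k)$ and $d^k=H_kv^k$.
2. Apply the *sign constraint*: $p^k=\pi(d^k;v^k)$.
3. Set $\xi_i^k=\sigma(x_i^k)$ if $x_i^k\ne0$, and $\xi^k_i=\sigma(v_i^k)$ otherwise.
4. With $s(\alpha)=\pi(x^k+\alpha p^k;\xi^k)-x^k$, take $x^{k+1}=x^k+s(\alpha)$ for the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $f(x^k+s(\alpha))\le f(x^k)-\gamma(v^k)^\top s(\alpha)$.

If $v^k=0$ then $x^k$ is optimal, so we assume this never happens. We omit the index $k$ when discussing a single iteration.

Whenever $\xi_i\neq0$ we have $v_i=-\nabla_i\ell(x)-C\xi_i$. Hence every trial step $s=s(\alpha)$ satisfies

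$$f(x+s)-f(x)=-v^\top s+D(s),\qquad D(s)=\ell(x+s)-\ell(x)-\nabla\ell(x)^\top s\ge0,$$

and the acceptance test is equivalent to

$$D(s)\le(1-\gamma)\,v^\top s. \tag{2}$$

Call a symmetric matrix *$(\kappa,M)$-admissible* if its eigenvalues are at least $M>0$ and its condition number is at most $\kappa$.

This covers L-BFGS with the rule suggested by Andrew and Gao, which discards pairs with $s^\top y<\omega$ for a fixed $\omega>0$. Indeed, the stored vectors are bounded because $\aleph$ is compact. The initial matrix, $I$ or $(s^\top y/\|y\|^2)I$, is therefore bounded together with its inverse. An update replaces $\|H\|$ by at most $(1+\|s\|\|y\|/\omega)^2\|H\|+\|s\|^2/\omega$ and adds at most $\|y\|^2/\omega$ to $\|H^{-1}\|$. Only a bounded number of updates enter each $H_k$, so all the $H_k$ are admissible for some fixed $\kappa$ and $M$.

## 3. The Worst-Case Rate of OWL-QN

Our analysis starts from an observation about the short steps. A weight leaves zero only when $v$ pushes it outward, and it spoils a step only when $v$ pushes it inward. Between these events the gradient of the loss must change. For a convex loss, the test (2) makes every change of gradient cost a decrease in $f$. A spoiled step, in turn, uses up some of the inward pressure, because it sets the offending weights to zero. We can therefore charge the spoiled steps to earlier progress. This resembles the counting of drop steps in Frank–Wolfe methods (Lacoste-Julien & Jaggi, 2015), except that here every step of a long run can be spoiled.

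Write

$$\nu=\min\{\kappa,n\},\qquad \Gamma=\kappa\nu L+\frac1M,\qquad c=\frac{1600}{\gamma(1-\gamma)\beta^2}.$$

**Theorem 1.** *If every $H_k$ is $(\kappa,M)$-admissible, then for all $k\ge1$,*

$$e_k\le\max\left\{\frac{c\,\Gamma R^2}{k},\ \Big(e_0+\frac{\|v^0\|^2}{L}\Big)\exp\Big(-\frac{k}{32\nu}\Big)\right\}.$$

*If $x^0=0$, the second term can be omitted. In the definition of $\nu$, one may replace $n$ by any bound on the number of non-zero weights of the iterates.*

The bound never exceeds its dimension-free form with $\nu=\kappa$. Andrew and Gao assume Lipschitz continuity only on $\aleph$; Proposition 6 shows that the same rate holds asymptotically in that case.

For a smooth objective, the familiar bound has $\kappa L+1/M$ in place of $\Gamma$. The extra factor $\nu$ cannot be removed.

**Theorem 2.** *There are constants $c',\nu_0>0$, depending only on $\gamma$, with the following property. Let $\beta\in(0,1)$, let $L,M,C>0$, and let $\min\{\kappa,n\}\ge\nu_0$. For every sufficiently large $K$, there are a loss and $(\kappa,M)$-admissible matrices for which OWL-QN, started at $x^0=0$, has*

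$$e_K\ge\frac{c'\,\Gamma R^2}{K}>0.$$

### 3.1. Letting the condition number grow

For smooth objectives and a Wolfe line search, Zoutendijk's theorem tolerates condition numbers $\kappa_k$ with $\sum1/\kappa_k=\infty$ (Nocedal & Wright, 1999, Section 3.2). Despite Theorem 2, OWL-QN tolerates the same growth.

**Theorem 3.** *Let $1\le\kappa_0\le\kappa_1\le\cdots$. Consider symmetric positive definite matrices $H_k$ with condition number at most $\kappa_k$ and $\inf_k\|H_k\|>0$.*

*(a) If $\sum_k1/\kappa_k=\infty$, then $e_k\to0$.*

*(b) Otherwise, there are such matrices and a problem in two variables for which $e_k\not\to0$.*

### 3.2. Dropping the sign constraint

Step 2 alters the quasi-Newton direction even far from the boundary of the orthant. Andrew and Gao include it for the sake of convergence. Whether it is needed depends on how $\beta$ compares with

$$\rho=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.$$

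**Theorem 4.** *Replace step 2 of Algorithm 1 by $p^k=d^k$.*

*(a) If $\beta>\rho$, then Theorem 1 holds with $c/\eta^4$ in place of $c$ and $32/\eta^2$ in place of $32$, where $\eta=1-\rho/\beta$.*

*(b) If $\beta\le\rho$, then for every $\gamma$ and $C$ there is a strongly convex quadratic loss in two variables, with a Hessian of condition number $\kappa$, on which the method fails. With $H_k$ equal to the exact inverse Hessian and a suitable $x^0$, the iterates converge to a point that is not optimal.*

For $\beta=1/2$, the constraint can thus be dropped exactly when $\kappa<17+12\sqrt2\approx33.97$.

The negative results are proved in the next section, and the positive results in the appendix.

## 4. Hard Instances

We will choose search directions first and fit matrices to them afterward.

**Proposition 1.** *If $v^\top d\ge2\|v\|\|d\|/\sqrt\kappa$ and $\|d\|\ge M\sqrt\kappa\,\|v\|>0$, then $Hv=d$ for some $(\kappa,M)$-admissible $H$.*

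*Proof.* Choose an orthonormal basis in which $v=\|v\|(1,0,\dots,0)$ and $d=\|d\|(\cos\phi,\sin\phi,0,\dots,0)$. The matrix

$$\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&(1+\sin^2\phi)/\cos\phi\end{pmatrix} \tag{3}$$

has determinant $1$ and trace $2/\cos\phi\in(0,\sqrt\kappa]$. Its eigenvalues therefore lie in $[1/\sqrt\kappa,\sqrt\kappa]$. Extend it by the identity and multiply by $\|d\|/\|v\|$. □

### 4.1. A slow run: proof of Theorem 2

We make a two-dimensional residual rotate, as it does when the cyclic Kaczmarz method is applied to equally spaced directions in the plane (see Recht & Ré, 2012). Each iteration creates one tiny weight. A quarter turn later the gradient pushes that weight inward, and it spoils a step.

Replacing $\ell$, $C$, $H_k$ by $c_1c_2^2\ell(\cdot/c_2)$, $c_1c_2C$, $H_k/c_1$ multiplies the iterates by $c_2$ and $L$ by $c_1$, and preserves $e_K/(\Gamma R^2)$. So we may assume $L=4$ and $C=1$.

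**The loss.** Let $m$ be the largest multiple of $4$ not exceeding $\min\{\kappa/6400,(n-1)/2\}$. Choose $\nu_0$ so large that $m\ge16/(1-\gamma)$ and $m\ge\nu/12800$. Put

$$\mu=\frac{80}{\sqrt\kappa},\qquad \epsilon=\frac{\mu}{(1-\gamma)m},\qquad \zeta=\exp(2\pi\mathrm i/m).$$

Then $\mu^2m\le1$, $\epsilon\le\mu/16$ and $2m\epsilon^2\le1$.

We use $2m+1$ of the coordinates, named $z$, $a_j$ and $b_j$, with $j$ taken modulo $m$. Identifying $\mathbb C$ with $\mathbb R^2$, define the linear maps

$$u(x)=\frac1{\sqrt m}\sum_j(a_j+b_j)\zeta^j,\qquad q(x)=z+\epsilon\sum_j(a_j+b_j).$$

The $2\times n$ matrix $U$ of $u$ has orthonormal rows, and $\|\nabla q\|^2\le2$. Let $h(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. For parameters $E\ge\Delta\ge1$ to be fixed later, let

$$F(x)=\tfrac12|u(x)|^2+h(\Delta-q(x)),\qquad \ell(x)=F(x)+\sum_{i\text{ used}}\big(\tfrac12(x_i-E)_+^2-x_i\big).$$

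This loss is convex and bounded below, and its gradient has Lipschitz constant at most $1+2+1=4$. The objective is a sum of nonnegative terms:

$$f(x)=F(x)+\sum_{i\text{ used}}\big(2(x_i)_-+\tfrac12(x_i-E)_+^2\big)+\sum_{i\text{ unused}}|x_i|.$$

**The radius.** We claim that $\min f=0$ and $R\le20\Delta$. Take any $x$ with $f(x)\le f(0)<\Delta$, and move it in three stages.

1. Zero the unused coordinates and clip the others to $[0,E]$. This moves $x$ by at most $\Delta+\sqrt{2\Delta}\le3\Delta$. Afterward $|u|\le\sqrt{2\Delta}+3\Delta\le5\Delta$.
2. Subtract $U^\top u$. This makes $u=0$ and changes each $a_j,b_j$ by at most $t=5\Delta/\sqrt m$. Then contract these coordinates toward $E/2$ by the factor $E/(E+2t)$. Each returns to $[0,E]$ and moves by at most $t$, and $u$ stays zero because $\sum_j\zeta^j=0$. This stage moves $x$ by at most $2t\sqrt{2m}\le15\Delta$.
3. Replace $z$ by $\max\{z,\Delta\}$. This moves $x$ by at most $\Delta$.

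The resulting point has $f=0$, which proves the claim.

**The pseudo-gradient.** Call $x$ *regular* if its used coordinates lie in $[0,E]$, the others vanish, $q(x)\le\Delta-1$, and $|u(x)|\le1/2$. At a regular point,

$$\frac{\partial F}{\partial z}=-1,\qquad \frac{\partial F}{\partial a_j}=\frac{\partial F}{\partial b_j}=G_j(u):=\frac{\operatorname{Re}(u\zeta^{-j})}{\sqrt m}-\epsilon,$$

and $\|\nabla F\|\le1/2+\sqrt2<2$. It follows that $v_i=-\nabla_iF$ if $x_i>0$, and $v_i=(-\nabla_iF)_+$ if $x_i=0$. In particular $\|v\|<2$. A step $s$ between regular points has $D(s)=|u(s)|^2/2$.

**The path.** For $\tau\ge0$ put

$$\bar u=\frac{\mu+\tau+\mathrm i\tau}{\sqrt m\,(\zeta-1)}.$$

At $\tau=0$ this equals $-\mu(1+\mathrm i\cot(\pi/m))/(2\sqrt m)$. Since $\sin(\pi/m)\ge2/m$ and $\cot(\pi/m)\ge m/4$, we then have

$$|\bar u|\le\tfrac14,\qquad G_0(\bar u)=-\frac{\mu}{2m}-\epsilon,\qquad G_{-m/4}(\bar u)=\frac{\mu\cot(\pi/m)}{2m}-\epsilon\ge\frac\mu{16}.$$

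Also $(1-\gamma)\mu\epsilon=\mu^2/m$. By continuity we can fix $\tau>0$ such that

$$|\bar u|<\tfrac12,\quad G_0(\bar u)<0,\quad G_{-m/4}(\bar u)>\frac{\mu}{20},\quad \frac{|\mu+\tau+\mathrm i\tau|^2}{2m}<(1-\gamma)\mu|G_0(\bar u)|. \tag{4}$$

We define nonnegative points $x^k$, $k\ge1$, with the following invariant: $u(x^k)=\zeta^k\bar u$, the weights $b_{k-m/4},\dots,b_{k-1}$ equal $\tau$, and the other $b_j$ vanish.

For $x^1$, set the $b_j$ as required and choose $a_j\ge0$ so that $u(x^1)=\zeta\bar u$. This is possible because $\pm1$ and $\pm\mathrm i$ are powers of $\zeta$. Set $z=Z$, a large number.

To pass from $x^k$ to $x^{k+1}$, add $\mu$ to $a_k$, raise $b_k$ from $0$ to $\tau$, and lower $b_{k-m/4}$ from $\tau$ to $0$. This adds $\zeta^k(\mu+\tau+\mathrm i\tau)/\sqrt m=\zeta^k(\zeta-1)\bar u$ to $u$, so the invariant is preserved. It adds $\epsilon\mu$ to $q$.

**OWL-QN follows the path.** Suppose for now that $x^0=0,x^1,\dots,x^K$ are regular.

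On the used coordinates $v^0=(1,\epsilon,\dots,\epsilon)$. Take $d^0=x^1$, which the sign constraint leaves unchanged. As $Z\to\infty$, we have $\|d^0\|\to\infty$, and the cosine between $d^0$ and $v^0$ tends to $1/\|v^0\|>2/\sqrt\kappa$. Moreover $D(d^0)\le1/8$ and $(v^0)^\top d^0\ge Z$. So for large $Z$, Proposition 1 supplies $H_0$ and the unit step satisfies (2). This choice of $Z$ does not depend on $K$, $\Delta$ or $E$.

For $1\le k<K$, let $d^k$ have entries $\mu$, $\tau$ and $-\Lambda$ at $a_k$, $b_k$ and $b_{k-m/4}$, and zeros elsewhere, where $\Lambda\ge\tau$. Since $G_{k+j}(\zeta^k\bar u)=G_j(\bar u)$, (4) shows that these three entries have the same signs as those of $v^k$. As $\Lambda\to\infty$, the cosine between $d^k$ and $v^k$ tends to

$$\frac{G_{-m/4}(\bar u)}{\|v^k\|}>\frac{\mu}{40}=\frac2{\sqrt\kappa}.$$

Hence Proposition 1 supplies $H_k$ when $\Lambda$ is large. The projected unit step leads exactly to $x^{k+1}$. It satisfies $(v^k)^\top s^k\ge\mu|G_0(\bar u)|$, so it is accepted by (2) and the last inequality in (4). For $k\ge K$, take $H_k=MI$.

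**The error.** Let $K\epsilon\mu\ge q(x^1)+1$. Set $\Delta=3K\epsilon\mu$, and take $E\ge\Delta$ larger than every coordinate of $x^1,\dots,x^K$. Then $q(x^k)\le2\Delta/3-1$ for $k\le K$, so these points are indeed regular. Furthermore,

$$e_K\ge h(\Delta/3+1)\ge\frac\Delta3=\frac{\Delta^2}{9K\epsilon\mu}\ge\frac{R^2}{3600K\epsilon\mu}=\frac{(1-\gamma)\,\kappa m\,R^2}{3600\cdot6400\,K}.$$

Since $m\ge\nu/12800$ and $L=4$, this proves the theorem when $\kappa\nu L\ge1/M$.

In the remaining case, use the same loss with $z$ as the only used coordinate, so that $u=0$ and $q=z$. Take $H_k=MI$ and $E=\Delta=3KM$, with $KM\ge1$. Each of the first $K$ iterations adds $M$ to $z$. Thus $e_K\ge\Delta/3\ge R^2/(3600KM)$. □

### 4.2. Runs that do not converge

*Proof of Theorem 3(b).* Take $C=1$, $x^0=0$, $H_k=\operatorname{diag}(1/\kappa_k,1)$ and $\ell(x)=2h(\Delta-x_1)$, where $\Delta=2+\sum_k1/\kappa_k$. By induction $v^k=(1,0)$, every unit step is accepted, and $x_1^k\le\Delta-2$. Hence $f(x^k)\ge f(\Delta-1,0)+1$ for all $k$. □

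The next example is an instance of jamming, a phenomenon long known for feasible direction methods (Wolfe, 1972). The line search keeps missing the step sizes that would bring a weight to zero.

*Proof of Theorem 4(b).* Put $r=\sqrt\rho$, $\bar v=(-1,r)$ and $\bar d=(-1,-r)$. These vectors have equal length, and the cosine of their angle is $(1-\rho)/(1+\rho)=2\sqrt\kappa/(\kappa+1)$. So (3) gives a symmetric $H$ with $H\bar v=\bar d$ and eigenvalues $\sqrt\kappa$ and $1/\sqrt\kappa$. With $\hat x=(-1,1)$, let

$$\ell(x)=\tfrac12(x-\hat x)^\top H^{-1}(x-\hat x)-C(x_1+x_2).$$

For $\lambda>1$, the point $x(\lambda)=\hat x-\lambda\bar d=(\lambda-1,1+\lambda r)$ is positive, and there $v=\lambda\bar v$ and $d=\lambda\bar d$. Put $\hat\alpha=1-1/\lambda$. For $\alpha\le1$,

$$s(\alpha)=-\lambda\big(\min\{\alpha,\hat\alpha\},\ \alpha r\big),\qquad v^\top s(\alpha)=\lambda^2\big(\min\{\alpha,\hat\alpha\}-\rho\alpha\big).$$

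Let $\alpha_0$ be a power of $\beta$ smaller than $\min\{1/(4\sqrt\kappa),1-\gamma\}$. Define $\alpha_{k+1}=\alpha_k^3$ and $\lambda_k=\prod_{j\ge k}(1-\alpha_j)^{-1}$. At $x(\lambda_k)$ we have

$$\alpha_k<\hat\alpha\le\sum_{j\ge k}\alpha_j\le\alpha_k+2\alpha_k^3.$$

Any trial $\alpha\ge\alpha_k/\beta$ has $\rho\alpha\ge\alpha_k$, because $\rho\ge\beta$. Therefore

$$v^\top s(\alpha)\le2\lambda_k^2\alpha_k^3<\frac{\lambda_k^2\alpha_k^2}{2\sqrt\kappa}\le D(s(\alpha)),$$

and (2) rejects it. The trial $\alpha_k$ has $s=\alpha_kd$ and $D(s)=\alpha_kv^\top s/2$, so it is accepted. It leads to $x(\lambda_{k+1})$.

Starting from $x(\lambda_0)$, the iterates thus converge to $(0,1+r)$. There $\partial f/\partial x_2=-r\ne0$. □

In this run $s^k=\alpha_k\lambda_k\bar d$ and $y^k=\alpha_k\lambda_k\bar v$. So any quasi-Newton update that starts from $H_0=H$ and maintains the secant equation $H_{k+1}y^k=s^k$ produces the same failure.

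## 5. Conclusions

We have determined the worst-case rate of the OWL-QN iteration over well-conditioned matrices, up to a factor depending only on the line search constants. We have also found exact limits on the growth of the condition number and on the removal of the sign constraint.

Two questions remain. Theorem 2 chooses its matrices adversarially, so it leaves open whether the particular matrices of L-BFGS admit a better bound. Also, our bounds count iterations, each of which needs one gradient. They do not bound the number of function values used by the line search.

## 6. Appendix: Proof of Convergence

We use two standard facts. The first is a form of the Kantorovich inequality (Bertsekas, 1999, Section 1.3). If $H$ is symmetric positive definite with condition number at most $\kappa$, then

$$v^\top Hv\ge\frac{2\sqrt\kappa}{\kappa+1}\|v\|\|Hv\|\ge\frac{\|v\|\|Hv\|}{\sqrt\kappa}. \tag{5}$$

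The second holds for convex $\ell$ with $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5):

$$\frac{\|\nabla\ell(x+s)-\nabla\ell(x)\|^2}{2L}\le D(s)\le\frac L2\|s\|^2. \tag{6}$$

We treat Theorems 1, 3(a) and 4(a) together. In each of them, $H_k$ has condition number at most $\kappa_k$ and eigenvalues at least $\bar M/\kappa_k$. For Theorem 3(a), take $\bar M=\inf_k\|H_k\|$. For the other two, take $\kappa_k=\kappa$ and $\bar M=\kappa M$. Let $\eta=1$ when the sign constraint is used, and $\eta=1-\rho/\beta>0$ when it is not.

At a given iteration put $P_\pm=\sum_i(v_ip_i)_\pm$. Then

$$P_+\ge v^\top d\ge\frac{\|v\|\|d\|}{\sqrt{\kappa_k}},\qquad P_-\le\beta(1-\eta)P_+. \tag{7}$$

The first part follows from (5), since $p_i=d_i$ whenever $v_id_i>0$. For the second, the sign constraint gives $P_-=0$. Without it, (5) gives

$$P_++P_-\le\|v\|\|d\|\le\frac{\kappa+1}{2\sqrt\kappa}(P_+-P_-),$$

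which rearranges to $P_-\le\rho P_+$.

**Proposition 2.** *The line search terminates, $\delta_k\ge0$, and $\|y^k\|^2\le2L\delta_k/\gamma$.*

*Proof.* For small $\alpha$, we have $s(\alpha)=\alpha p'$, where $p'$ is a fixed vector obtained by zeroing some entries of $p$, none of which has $v_ip_i>0$. Thus $v^\top p'\ge P_+-P_->0$ while $D(\alpha p')=o(\alpha)$, so (2) eventually holds. The accepted step has $0\le D(s^k)\le(v^k)^\top s^k\le\delta_k/\gamma$. Now apply (6). □

The coordinates that matter are those with $x_iv_i<0$, as in Bertsekas (1982) and Gong and Ye (2015), but we impose no threshold on $|x_i|$. Define

$$w_i^k=\begin{cases}|v_i^k|&\text{if }x_i^kv_i^k<0,\\0&\text{otherwise,}\end{cases}\qquad T_k=\{i:x_i^kv_i^k<0,\ x_i^{k+1}=0\},\qquad \theta_k=\frac{\eta}{2\sqrt{\kappa_k}}.$$

Call iteration $k$ *blocked* if $\sum_{i\in T_k}(v_i^k)^2\ge\theta_k^2\|v^k\|^2$.

**Proposition 3.** *If iteration $k$ is not blocked, then $\theta_k^2\|v^k\|^2\le A\delta_k$, where*

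$$A=\frac1{2\gamma\bar M}+\frac{L}{2\gamma(1-\gamma)\beta^2}.$$

*Proof.* Let $\alpha$ be the accepted step size, and let $\alpha'\in\{\alpha,\alpha/\beta\}$. Each $s_i(\alpha')$ lies between $0$ and $\alpha'p_i$, and $|s_i(\alpha')|\ge|s_i(\alpha)|$.

If $v_ip_i>0$ and $i\notin T$, the projection does not alter coordinate $i$ at step size $\alpha$. Hence $v_is_i(\alpha')\ge\alpha v_ip_i$. The coordinates in $T$ contribute at most $\theta\|v\|\|d\|\le\eta P_+/2$ to $P_+$, by Cauchy–Schwarz and (7). Therefore

$$v^\top s(\alpha')\ge\alpha\Big(P_+-\frac{\eta P_+}2-\frac{P_-}\beta\Big)\ge\frac{\alpha\eta P_+}2. \tag{8}$$

In particular, $\delta_k\ge\gamma\alpha\eta P_+/2$.

If $\alpha=1$, then $P_+\ge\bar M\|v\|^2/\kappa_k$ gives $\delta_k\ge2\gamma\bar M\theta^2\|v\|^2$.

Otherwise the step $s=s(\alpha/\beta)$ was rejected, so (2) and (6) give

$$(1-\gamma)v^\top s\le\frac L2\|s\|^2. \tag{9}$$

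Since $\|s\|\le\alpha\|d\|/\beta$, (8) and (9) imply $\alpha\ge(1-\gamma)\beta^2\eta P_+/(L\|d\|^2)$. By (7),

$$\delta_k\ge\frac{\gamma(1-\gamma)\beta^2\eta^2P_+^2}{2L\|d\|^2}\ge\frac{2\gamma(1-\gamma)\beta^2}{L}\,\theta^2\|v\|^2.\qquad\square$$

**Proposition 4.** *We have $w_i^{k+1}=0$ for $i\in T_k$, and $w_i^{k+1}\le w_i^k+|y_i^k|$ for all $i$.*

*Proof.* If $x_i^{k+1}=0$, then $w_i^{k+1}=0$. Otherwise $\sigma(x_i^{k+1})=\xi_i^k$, so

$$w_i^{k+1}=\big(\xi_i^k\nabla_i\ell(x^{k+1})+C\big)_+,\qquad w_i^k=(-\xi_i^kv_i^k)_+=\big(\xi_i^k\nabla_i\ell(x^k)+C\big)_+.$$

The second formula is valid even when $x_i^k=0$, since then $\xi_i^kv_i^k>0$. The two expressions differ by at most $|y_i^k|$. □

We measure the size of $w^k$ by a quantity $Q_k$, defined in one of two ways:

- **(i)** for constant $\kappa_k$, so that $\theta_k=\theta$: $\quad t_k=\theta\|v^k\|,\quad Q_k=\|w^k\|^2,\quad N=1/\theta^2$;
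- **(ii)** in general: $\quad t_k=\theta_k\min_{j\le k}\|v^j\|,\quad Q_k=\sum_i\min\{w_i^k,t_k\}^2,\quad N=n$.

In (ii), any bound $N\ge1$ on the number of non-zero weights may be used instead of $n$. Because $-v^j$ is a subgradient, $e_k\le e_j\le R\|v^j\|$ for $j\le k$. So in both cases

$$Q_k\le Nt_k^2,\qquad \frac{\theta_ke_k}{R}\le t_k\le\theta_k\|v^k\|. \tag{10}$$

**Proposition 5.** *Let $B=A+6NL/\gamma$ and $\Phi_k=e_k+Q_k/B$. With either choice, every iteration satisfies*

$$\Phi_k-\Phi_{k+1}\ge\frac{t_k^2}{2B}.$$

*Proof.* Let $\chi=1$ if iteration $k$ is blocked, and $\chi=0$ otherwise. The coordinates in $T_k$ contribute at least $\chi t_k^2$ to $Q_k$. For (i) this is the definition of being blocked. For (ii) it follows from

$$\sum_{i\in T_k}\min\{w_i^k,t_k\}^2\ge\min\Big\{\sum_{i\in T_k}(w_i^k)^2,\ t_k^2\Big\}.$$

Now apply Proposition 4 and the triangle inequality, noting in case (ii) that $t_{k+1}\le t_k$. We obtain

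$$\sqrt{Q_{k+1}}\le\sqrt{Q_k-\chi t_k^2}+\|y^k\|.$$

Squaring, and using (10) and $N\ge1$, gives

$$\begin{aligned}Q_{k+1}&\le Q_k-\chi t_k^2+2\sqrt N\,t_k\|y^k\|+\|y^k\|^2\\&\le Q_k-\chi t_k^2+\tfrac12t_k^2+3N\|y^k\|^2.\end{aligned}$$

Proposition 3 gives $(1-\chi)t_k^2\le A\delta_k$, and Proposition 2 gives $3N\|y^k\|^2\le6NL\delta_k/\gamma$. Hence $Q_{k+1}\le Q_k-t_k^2/2+B\delta_k$, which is the claim. □

*Proof of Theorems 1 and 4(a).* Use whichever of (i) and (ii) has the smaller $N$, so that $N\le4\nu/\eta^2$. Put $g_j=\Phi_j-\Phi_{j+1}\ge0$. By (10) and Proposition 5,

$$\Phi_j\le\frac{Rt_j}\theta+\frac{Nt_j^2}B\le\frac R\theta\sqrt{2Bg_j}+2Ng_j.$$

One of the last two terms is at least $\Phi_j/2$. So for each $j$,

$$g_j\ge\frac{\theta^2\Phi_j^2}{8BR^2}\qquad\text{or}\qquad g_j\ge\frac{\Phi_j}{4N}.$$

In the first case $1/\Phi_{j+1}\ge1/\Phi_j+\theta^2/(8BR^2)$. In the second, $\Phi_{j+1}\le\Phi_j\exp(-1/(4N))$. One case occurs for at least half of the indices $j<k$, and $\Phi_j$ is nonincreasing. Therefore

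$$e_k\le\Phi_k\le\max\left\{\frac{16BR^2}{\theta^2k},\ \Phi_0\exp\Big(-\frac k{8N}\Big)\right\}. \tag{11}$$

The stated bounds follow, because $\Phi_0\le e_0+\|v^0\|^2/L$, $8N\le32\nu/\eta^2$, and

$$\frac{16B}{\theta^2}=\frac{64\kappa B}{\eta^2}\le\frac1{\eta^4}\left(\frac{32}{\gamma M}+\frac{32\kappa L}{\gamma(1-\gamma)\beta^2}+\frac{1536\kappa\nu L}{\gamma}\right)\le\frac{c\,\Gamma}{\eta^4}.$$

Finally, suppose $x^0=0$, so that $Q_0=0$. Let $x^*$ be the minimizer nearest to the origin. Optimality gives $\nabla\ell(x^*)^\top x^*=-C\|x^*\|_1$, so by (6),

$$\Phi_0=e_0=\ell(0)-\ell(x^*)+\nabla\ell(x^*)^\top x^*\le LR^2/2.$$

The second term in (11) is then at most $4NLR^2/k\le BR^2/k$, which is less than the first. □

*Proof of Theorem 3(a).* Use (ii). Summing Proposition 5, and applying (10) and the monotonicity of $e_k$, gives

$$e_K^2\sum_{k=0}^K\frac1{\kappa_k}\le4R^2\sum_{k=0}^Kt_k^2\le8BR^2\Phi_0.$$

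The sum on the left diverges, so $e_K\to0$. □

It remains to recover the weaker smoothness assumption of Andrew and Gao.

**Proposition 6.** *Let $\ell$ be convex, bounded below and continuously differentiable, with $\nabla\ell$ assumed $L$-Lipschitz only on $\aleph$. Then OWL-QN with $(\kappa,M)$-admissible matrices satisfies $\limsup_kke_k\le c\,\Gamma R^2$. Theorem 3(a) also remains true.*

*Proof.* Apart from the refinement for $x^0=0$, we used (6) only to obtain (9) and the bound on $\|y^k\|$.

Consider the rejected step $s$ in (9), which has $v^\top s>0$ by (8). If $x+s\in\aleph$, the same proof applies, since $\aleph$ is convex. Otherwise $f(x+ts)$ initially decreases in $t$ and exceeds $f(x)$ at $t=1$. So it equals $f(x)$ for some $t\in(0,1)$. Then $t\,v^\top s=D(ts)\le Lt^2\|s\|^2/2$, which again gives (9).

The sign constraint ensures $(v^0)^\top s^0>0$, so $f(x^1)<f(x^0)$. By compactness, there is an $r>0$ such that $\aleph$ contains the ball of radius $r$ around every $x^k$ with $k\ge1$. The function $z\mapsto\ell(z)-\ell(x^k)-\nabla\ell(x^k)^\top(z-x^k)$ is nonnegative and has gradient $y^k$ at $x^{k+1}$. Moving from $x^{k+1}$ a distance $\min\{r,\|y^k\|/L\}$ along $-y^k$ therefore shows that

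$$\tfrac12\min\{r,\|y^k\|/L\}\,\|y^k\|\le D(s^k)\le\delta_k/\gamma.$$

Since $\delta_k\to0$, we get $\|y^k\|^2\le2L\delta_k/\gamma$ for all $k$ beyond some $k_0$. The preceding proofs now apply to the run starting at $x^{k_0}$. □
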